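\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
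\allowdisplaybreaks

\title{Which Functions Contract Sequential Rademacher Complexity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composing a function class with a Lipschitz function $\phi$ increases its Rademacher complexity by at most the Lipschitz constant. Rakhlin, Sridharan, and Tewari asked whether the same holds, up to a constant, for the sequential Rademacher complexity, which governs regret in online learning. We answer this question separately for every $\phi$. We characterize the optimal contraction constant of $\phi$ over $T$ rounds, up to universal factors, by a one-dimensional quantity that measures how far $\phi$ is from affine across $\log T$ scales. For the ReLU, the absolute value, and the hinge loss, the optimal constant is $\Theta(\sqrt{\log T\,\log\log T})$. On a bounded interval, a modulus of continuity for $\phi'$ guarantees a constant independent of $T$ if and only if it satisfies the Dini condition. In particular, smooth activations such as $\tanh$ lose no logarithmic factor, with no assumption on the class.
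\end{abstract}

\section{Introduction}
In online regression, a learner plays $T$ rounds against an adversary. In each round it sees an example $x_t\in\calX$, predicts a real label, and then sees the true label. Its regret is its cumulative loss minus that of the best function in a class $\calF$. \citet{RST15a} showed that the minimax regret under the absolute loss is within a factor of two of the sequential Rademacher complexity
\[
\Rad_T(\calF):=\sup_{x}\ \E\left[\sup_{f\in\calF}\sum_{t=1}^T\eps_t\, f\big(x_t(\eps_1,\ldots,\eps_{t-1})\big)\right].
\]
Here the $\eps_t$ are independent uniform signs, and the supremum is over all trees $x$, that is, all ways of choosing each example from the preceding signs.

Function classes are often built from simpler ones by applying a scalar function $\phi$, such as an activation, a link, or a loss. When the examples are fixed in advance, the contraction principle of \citet{LT91} says that passing from $\calF$ to $\phi\circ\calF$ multiplies the complexity by at most $\Lip(\phi)$. Its proof does not extend to trees. \citet{RST15a,RST15b} proved a substitute that loses a factor of $\log^{3/2}T$, and asked whether this factor can be removed. It is natural to expect that the answer depends on $\phi$.

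\begin{example}
A forecaster competes with a class $\calF$ of real-valued scores. To predict a nonnegative demand, it can clip the score at zero, or pass it through a shifted $\tanh$. Both links are $1$-Lipschitz, so neither increases the complexity on a fixed sample. We will see that against an adaptive adversary, the second link multiplies the minimax regret by at most a constant, while the first can multiply it by an unbounded factor.
\end{example}

We therefore study the following question:
\begin{center}
\emph{Given a function $\phi$, by how much can it increase sequential Rademacher complexity?}
\end{center}

\paragraph{The contraction constant.}
For an interval $J\subseteq\R$ and a Lipschitz function $\phi:J\to\R$, define
\[
\kappa_T(\phi):=\sup\left\{\frac{\Rad_T(\phi\circ\calF)}{\Rad_T(\calF)}\ :\ \calX\text{ a set},\ \calF\subseteq J^{\calX},\ 0<\Rad_T(\calF)<\infty\right\}.
\]
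Thus $\phi$ obeys a contraction principle with no dependence on the horizon exactly when $\sup_T\kappa_T(\phi)<\infty$.

\paragraph{Multiscale nonlinearity.}
Suppose that a random point $U\in J$ is revealed in $L$ stages, each three times more accurate than the last. At each stage we approximate $\phi(U)$ by an affine function of $U$. We pay for the error, relative to the current accuracy, and for changing the slope. The multiscale nonlinearity $\Lambda_L(\phi)$ is $\Lip(\phi)$ plus the least total payment for the worst such process (Definition~\ref{def:cost}). It involves only one real random variable, and no function classes or trees.

\subsection{Our Results}
Our main result determines the contraction constant of every function at every horizon.

\begin{theorem}[Characterization, combining Theorems~\ref{thm:upper} and~\ref{thm:lower}]
\label{thm:main}
There are universal constants $c,C>0$ such that for every interval $J$, every Lipschitz $\phi:J\to\R$, and every $T\ge1$,
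\[
c\,\Lambda_L(\phi)\le\kappa_T(\phi)\le C\,\Lambda_L(\phi),\qquad L=\lceil\log_3T\rceil+1.
\]
\end{theorem}

The quantity $\Lambda_L(\phi)$ can be evaluated by short calculations, which give the following rates.

\begin{corollary}[Informal statement of Corollaries~\ref{cor:kink} and~\ref{cor:smooth}]
Let $J=[-1,1]$.
\begin{itemize}
\item If $\phi'$ has bounded variation and has a jump, then $\kappa_T(\phi)=\Theta(\sqrt{\log T\,\log\log T})$.
\item Among functions whose derivative has modulus of continuity $\omega$ and is bounded by $\omega(1)$, the largest value of $\kappa_T(\phi)$ is $\Theta\big(\sum_{j<L}\omega(3^{-j})\big)$. It is bounded in $T$ if and only if $\int_0^1\omega(r)\,\frac{\mathrm{d}r}{r}<\infty$.
\end{itemize}
\end{corollary}

Hence a H\"older continuous derivative suffices for a horizon-free contraction principle, while convexity and continuous differentiability do not. At the endpoint with no smoothness, the largest rate is $\Theta(\log T)$. As an application, we obtain $O(\sqrt T)$ regret for $\ell_1$-bounded $\tanh$ networks of any fixed depth (Corollary~\ref{cor:net}).

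\subsection{Related Work}

\paragraph{Sequential contraction.}
The $\log^{3/2}T$ bound and the open question appear in Section 4 of \citet{RST15a}. The closest later work is by \citet{BDR21}. They introduced sequential majorizing measures, bounded $\Rad_T$ by an integral of the sequential fat-shattering dimension, and derived a horizon-free contraction inequality for classes whose dimension at scale $\delta$ is $O(\delta^{-p})$ for some $p<2$. Their inequality restricts the class and allows every Lipschitz $\phi$. We allow every class and determine the dependence on $\phi$.

\paragraph{Martingales and information.}
Our upper bound starts from a finite-horizon martingale type inequality, in the spirit of \citet{Pisier75} and \citet{RS17}. It then chains by information rather than by covering numbers, an idea developed for independent data by \citet{AAV18}. The partitions that it uses come from entropy-constrained quantization \citep{CLG89}.

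\paragraph{Random codes.}
Our lower bound combines superposition coding \citep{Cover72}, channel simulation by rejection sampling \citep{HJMR10}, and the short decoding lists of random codes \citep{Elias91}. To analyze the resulting class, we take a union bound over the few rounds in which a decoder changes its state, as \citet{BPS09} do for online classification.

\paragraph{Affine approximation across scales.}
Sums of local affine approximation errors are classical in analysis \citep{Dorronsoro85,Jones90}. Our results also have a parallel in operator theory, where the absolute value is not Lipschitz on operators \citep{Kato73}, but sufficiently smooth functions are \citep{Peller85}. We do not use these results.

\section{Preliminaries}
Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, while numbered constants are fixed. For a random variable $Y$, we write $\|Y\|=(\E Y^2)^{1/2}$. We write $H$ for entropy in nats. We identify a $\sigma$-algebra on a finite probability space with its partition into atoms, and discard points of probability zero.

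A random variable $Y$ is \emph{$\gamma$-sub-Gaussian} if $\E e^{\lambda Y}\le e^{\lambda^2\gamma^2/2}$ for all $\lambda\in\R$. This implies $\|Y\|\le\gamma$, $\E Y^4\le C\gamma^4$, and $\Pr(|Y|\ge s)\le2e^{-s^2/(2\gamma^2)}$. Conversely, if $\Pr(|Y|\ge s)\le6e^{-s^2/(2\gamma^2)}$ for all $s>0$, then $Y-\E Y$ is $C_0\gamma$-sub-Gaussian for a universal $C_0\ge1$ \citep[Chapter 2]{Vershynin18}. We also use Pinsker's inequality in the following form: a sign with mean $m$ has entropy at most $\log2-m^2/2$.

\subsection{Sequential Rademacher Complexity}
The quantity $\Rad_T(\calF)$ is unchanged by negating the class, adding a fixed function to it, or taking its convex hull. It is nondecreasing in $T$, and splitting the rounds into blocks gives $\Rad_{kT}\le k\Rad_T$. The map $\kappa_T$ is a seminorm, and an affine function has $\kappa_T$ equal to its absolute slope. Classes of two constant functions show that
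\begin{equation}\label{eq:trivial}
\kappa_T(\phi)\ge\Lip(\phi).
\end{equation}
To upper bound $\kappa_T$ it suffices to consider finite classes, since on a given tree we may keep one near-maximizer for each of the $2^T$ paths.

\begin{theorem}[See Proposition 9 in \citealp{RST15a}]
\label{thm:rst}
For $\calF\subseteq[-1,1]^{\calX}$, the minimax regret of online regression with labels in $[-1,1]$ and the absolute loss lies between $\Rad_T(\calF)$ and $2\Rad_T(\calF)$.
\end{theorem}

\subsection{Multiscale Nonlinearity}

\begin{definition}[Chain]
A chain of length $L$ and scale $\delta>0$ consists of a $J$-valued random variable $U$ on a finite probability space and $\sigma$-algebras $\calG_0\subseteq\cdots\subseteq\calG_L$, where $\calG_L$ is the full $\sigma$-algebra. Write $\E_j=\E[\,\cdot\mid\calG_j]$ and $U_j=\E_jU$. We require that $U-U_j$ is $\delta3^{-j}$-sub-Gaussian conditionally on each atom of $\calG_j$.
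\end{definition}

The initial $\sigma$-algebra $\calG_0$ need not be trivial.

\begin{definition}[Multiscale nonlinearity]
\label{def:cost}
A slope sequence for a chain consists of $\calG_j$-measurable random variables $a_j$ for $0\le j<L$, with the convention $a_{-1}=0$. Its errors are
\[
e_j:=\frac{3^j}{\delta}\Big(\phi(U)-\E_j\phi(U)-a_j\,(U-U_j)\Big).
\]
The cost of the chain is
\[
\inf_{a_0,\ldots,a_{L-1}}\ \sum_{j=0}^{L-1}\big(\|a_j-a_{j-1}\|+\|e_j\|\big).
\]
We define $\Lambda_L(\phi)$ as $\Lip(\phi)$ plus the supremum of the cost over all chains of length $L$, at all scales.
\end{definition}

Replacing $\E_j\phi(U)$ by another $\calG_j$-measurable intercept can only increase $\|e_j\|$. We may therefore use any intercept when bounding the cost from above.

\begin{lemma}
\label{lem:basic}
Clipping the slopes to $[-\Lip(\phi),\Lip(\phi)]$ increases no term of the cost. Moreover,
\[
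\Lambda_L(\phi)\le(L+1)\Lip(\phi)\qquad\text{and}\qquad\Lambda_L(\phi)\le\Lambda_{L+L'}(\phi)\le\Lambda_L(\phi)+\Lambda_{L'}(\phi).
\]
\end{lemma}
\begin{proof}
On each atom of $\calG_j$ we have $\Var(\phi(U))\le\Lip(\phi)^2\Var(U)$. Hence $\E_je_j^2$, which is a convex quadratic in $a_j$, has a minimizer in $[-\Lip(\phi),\Lip(\phi)]$. Since clipping is $1$-Lipschitz, the first claim follows. Taking all slopes to be zero gives $\|e_j\|\le\Lip(\phi)$.

For monotonicity, extend a chain by repeating its last $\sigma$-algebra. For subadditivity, cut a chain of length $L+L'$ into one of length $L$ and scale $\delta$, and one of length $L'$ and scale $\delta3^{-L}$. Concatenating their clipped slope sequences costs at most an additional $\Lip(\phi)$.
\end{proof}

\section{Upper Bounds on the Contraction Constant}
\label{sec:upper}

In this section, we prove the following bound.

\begin{theorem}[Upper bound]
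\label{thm:upper}
For $L=\lceil\log_3T\rceil+1$, we have $\kappa_T(\phi)\le C\Lambda_L(\phi)$.
\end{theorem}

We regard the function that attains the supremum in $\Rad_T(\phi\circ\calF)$ as random. For each scale, we reveal just enough about it to make its next value sub-Gaussian at that scale. This produces a chain. The first lemma limits how far conditional means can move, and the second converts this limit into a bound on the information revealed.

\begin{lemma}
\label{lem:type}
Let $\calF$ be finite, and let $\calA_1\subseteq\calB_1\subseteq\calA_2\subseteq\cdots\subseteq\calB_T$ be $\sigma$-algebras on a finite probability space. Let $x_t$ be $\calA_t$-measurable. If $d_t$ is $\calB_t$-measurable and $\E[d_t\mid\calA_t]=0$, then
\begin{equation}\label{eq:type}
\E\sup_{g\in\calF}\sum_{t=1}^Td_t\,g(x_t)\le3\Rad_T(\calF)\Big(\frac1T\sum_{t=1}^T\E d_t^2\Big)^{1/2}.
\end{equation}
Consequently, every random element $f$ of $\calF$ satisfies
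\begin{equation}\label{eq:move}
\sum_{t=1}^T\big\|\E[f(x_t)\mid\calB_t]-\E[f(x_t)\mid\calA_t]\big\|^2\le\frac{9\,\Rad_T(\calF)^2}{T}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta^2=\frac1T\sum_t\E d_t^2$, and assume $\eta>0$. Round each $d_t$ without bias to an adjacent multiple $\tilde d_t$ of $\eta$, using independent randomness. By Jensen's inequality this does not decrease the left side of \eqref{eq:type}, and $\sum_t\E\tilde d_t^{\,2}\le2T\eta^2$.

We generate the rounded process by a Skorokhod embedding. Given the past, the law of $\tilde d_t/\eta$ is a mixture of the point mass at zero and centered laws on pairs of integers $\{-p,q\}$. Draw a component of the mixture. If it is a pair, run a simple random walk from zero until it hits $-p$ or $q$, and attach the example $x_t$ to each step. The expected number of steps is $pq$, the second moment of the component. Then draw the atom of $\calA_{t+1}$ from its conditional law given the past and $\tilde d_t$. The total number $\tau$ of steps satisfies $\E\tau\le2T$, and
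\[
\sum_t\tilde d_t\,g(x_t)=\eta\sum_{s\le\tau}\eps_s\,g(x'_s),
\]
where the attached examples $x'_s$ are predictable from the steps $\eps_s$ once the auxiliary randomness is fixed.

Split the steps into blocks of length $T$. A maximum of martingales is a submartingale. By optional stopping, each block that starts contributes at most $\Rad_T(\calF)$ to the expected supremum, conditionally on the past. The expected number of blocks that start is at most $1+\E\tau/T\le3$. This proves \eqref{eq:type}.

For \eqref{eq:move}, let $d_t$ be the difference inside the norm, and let $V=\sum_t\E d_t^2$. Then $V=\E\sum_td_tf(x_t)\le3\Rad_T(\calF)\sqrt{V/T}$.
\end{proof}

\begin{lemma}
\label{lem:quant}
For every real random variable $Y$ on a finite probability space and every $\gamma>0$, there is a partition $\calB$ such that $\gamma^2H(\calB)\le\Var(\E[Y\mid\calB])$ and $Y-\E[Y\mid\calB]$ is $C_0\gamma$-sub-Gaussian on each atom.
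\end{lemma}
\begin{proof}
Choose $\calB$ to maximize $\Var(\E[Y\mid\calB])-\gamma^2H(\calB)$. The trivial partition has value zero, which gives the first property.

Condition on an atom, and center $Y$ on it. Suppose that $s>0$ and $p=\Pr(Y\ge s)>0$. Per unit mass of the atom, splitting off $\{Y\ge s\}$ raises the variance by at least $ps^2$ and the entropy by at most $p\log(e/p)$. Maximality gives $p\le e^{1-s^2/\gamma^2}$. The same bound holds for the lower tail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a finite class $\calF$ and a tree $x$. Let $f=f_\eps$ maximize $\sum_t\eps_t\phi(f(x_t))$, and put $\rho=\Rad_T(\calF)/\sqrt T$. For $t=1,\ldots,T$ and $j=0,\ldots,L-1$, define recursively
\[
\calA_{j,t}=\sigma(\eps_{<t})\vee\calB_{j,t-1}\vee\calB_{j-1,t},
\]
where $\calB_{j,0}$ and $\calB_{-1,t}$ are trivial. We obtain $\calB_{j,t}$ by applying Lemma~\ref{lem:quant} to $f(x_t)$, with $\gamma=\rho3^{-j}$, inside each atom of $\calA_{j,t}$. By \eqref{eq:move},
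\begin{equation}\label{eq:entropy}
\sum_tH(\calB_{j,t}\mid\calA_{j,t})\le9\cdot9^j.
\end{equation}
All these partitions are functions of $\eps$. The chain rule for entropy, and the fact that conditioning reduces entropy, give
\begin{align*}
T\log2&=\sum_tH(\eps_t\mid\calB_{j,t})+\sum_tH\big(\calB_{j,t}\mid\calB_{j,t-1}\vee\sigma(\eps_{<t})\big)\\
&\le\sum_tH(\eps_t\mid\calB_{j,t})+\sum_{l\le j}\sum_tH(\calB_{l,t}\mid\calA_{l,t}).
\end{align*}
By \eqref{eq:entropy} and Pinsker's inequality, $\sum_t\|\E[\eps_t\mid\calB_{j,t}]\|^2\le25\cdot9^j$.

Next, apply \eqref{eq:move} to the pairs $\calB_{j,t}\subseteq\calB_{j,t}\vee\sigma(\eps_t)$. If $d_t$ is the corresponding difference of conditional means, then $\mathrm{Cov}(\eps_t,f(x_t)\mid\calB_{j,t})=\E[\eps_td_t\mid\calB_{j,t}]$. The squared norms of these covariances therefore sum to at most $9\rho^2$.

Now draw $t$ uniformly from $[T]$, independently of $\eps$. Let $U=f(x_t)$ and $\xi=\eps_t$, and let $\calG_j$ reveal $t$ and the atom of $\calB_{j,t}$. This is a chain of scale $\delta=C_0\rho$, and the two estimates above become
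\begin{equation}\label{eq:two}
\|\E_j\xi\|\le\frac{5\cdot3^j}{\sqrt T},\qquad\|\E_j[\xi(U-U_j)]\|\le\frac{3\rho}{\sqrt T}.
\end{equation}
The first estimate also holds for $j=L$, since $3^L\ge\sqrt T$.

Fix any slope sequence. By definition,
\[
\delta3^{-j}\E_{j+1}e_j=\E_{j+1}\phi(U)-\E_j\phi(U)-a_j(U_{j+1}-U_j).
\]
Summing over $j$, and summing the slope terms by parts, gives
\[
\phi(U)=\E_0\phi(U)+\sum_{j<L}\delta3^{-j}\,\E_{j+1}e_j+\sum_{j<L}(a_j-a_{j-1})(U-U_j).
\]
To control the first term, fix $f_0\in\calF$. Repeating one example $x$ shows that $|f(x)-f_0(x)|\le3\rho$, because $\E|\sum_t\eps_t|\ge\sqrt{T/2}$. The variable $\phi(f_0(x_t))$ is $\calG_0$-measurable and has zero correlation with $\xi$. Hence $\E[\xi\,\E_0\phi(U)]\le15\rho\,\Lip(\phi)/\sqrt T$. Applying \eqref{eq:two} and Cauchy--Schwarz to the other terms, we obtain
\[
T\,\E[\xi\phi(U)]\le\sqrt T\Big(15\rho\,\Lip(\phi)+15\delta\sum_j\|e_j\|+3\rho\sum_j\|a_j-a_{j-1}\|\Big).
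\]
The left side is the complexity of $\phi\circ\calF$ on $x$. Taking the infimum over slopes completes the proof.
\end{proof}

\section{Lower Bounds on the Contraction Constant}
\label{sec:lower}

In this section, we show that every chain can be realized by a function class.

\begin{theorem}[Lower bound]
\label{thm:lower}
For $L=\lceil\log_3T\rceil+1$, we have $\kappa_T(\phi)\ge c\,\Lambda_L(\phi)$.
\end{theorem}

The theorem follows from the next statement.

\begin{proposition}
\label{prop:class}
There is a universal $L_0$ with the following property. Suppose that $\Lip(\phi)=1$, and that some chain of length $L\ge L_0$ and scale $1$ has cost $B$. Set
\[
N=3^L,\qquad M=N^{20},\qquad T=N^{40}.
\]
Then there is a finite class $\calF$ of $J$-valued functions such that
\[
\Rad_T(\calF)\le C\sqrt{MT}\qquad\text{and}\qquad\Rad_T(\phi\circ\calF)\ge\frac13\Big(\frac B{70}-1\Big)\sqrt{MT}.
\]
\end{proposition}

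\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By homogeneity, assume $\Lip(\phi)=1$. Replacing $\phi(u)$ by $\phi(\delta u)/\delta$ turns a chain of scale $\delta$ into one of scale $1$, and changes neither its cost nor $\kappa_T$. So Proposition~\ref{prop:class} and \eqref{eq:trivial} give $\kappa_{T'}(\phi)\ge c\,\Lambda_{L'}(\phi)$ for $T'=3^{40L'}$ and $L'\ge L_0$.

For large $T$, take the largest such $T'\le T$. Since $\Rad_{T'}\le\Rad_T\le3^{40}\Rad_{T'}$, we have $\kappa_T\ge3^{-40}\kappa_{T'}$. Also $\Lambda_L\le C\Lambda_{L'}$ by Lemma~\ref{lem:basic}. For bounded $T$, the theorem follows from \eqref{eq:trivial} and Lemma~\ref{lem:basic}.
\end{proof}

\paragraph{Overview of the construction.}
We encode a sign string $y\in\{\pm1\}^T$ as $T$ values that resemble independent copies of $U$. The code has one layer for each stage of the chain. We arrange that $y$ correlates strongly with the values after $\phi$ is applied, but only weakly before. Each string gives one function, which reveals its value at a position only to an example that contains the preceding part of the string.

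An adversary can gain about $\sqrt{MT}$ from one layer, so we must prevent it from adding the gains of $L$ layers. Each block of positions has an index that selects its codeword. The block begins with two sub-blocks, called guards, on which this codeword is invisible. If the adversary gains close to the maximum on both guards, then the index of the block is confined to a short list before its codeword becomes visible. Thus the adversary can profit from the codeword only by giving up a constant fraction of its gain on a guard.

For the rest of the section, we fix a chain as in Proposition~\ref{prop:class}, on a probability space $(\Omega,\mu)$, and assume that $L$ is sufficiently large.

\subsection{Drifts from Chains}
Positions inside a guard will skip a stage of the chain. For $A\subseteq\{0,\ldots,L-1\}$, define
\[
\calG^A_j:=\calG_{\min\{l\in A\cup\{L\}\,:\,l\ge j\}}.
\]
This is again a chain of scale $1$. It satisfies $\calG_j^A=\calG_j$ for $j\in A$, and $\calG^A_j=\calG^A_{j+1}$ for $j\notin A$. Let $B_A$ be its cost. The next lemma shows that skipping random stages preserves a constant fraction of the cost.

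\begin{lemma}
\label{lem:skip}
If $A$ is random and $\Pr(j\in A)\ge3/4$ for every $j$, then $\E_AB_A\ge B/7$.
\end{lemma}
\begin{proof}
For each $A$, take an optimal slope sequence for $\calG^A$. Let $a_j^A$ be its slope at the largest $l\in A$ with $l\le j$, or zero if there is no such $l$. Then $a_j^A$ is $\calG_j$-measurable. In the original chain, write $h_j(a)=(\E_je_j^2)^{1/2}$ for the conditional error with slope $a$. By the triangle inequality,
\begin{equation}\label{eq:skip}
\sum_j\|a_j^A-a_{j-1}^A\|+\sum_{j\in A}\|h_j(a_j^A)\|\le B_A.
\end{equation}
At each point of $\Omega$, let $q_j$ be the quantile function of $a_j^A$ over the randomness of $A$. Define the trimmed mean $a_j=5\int_{0.4}^{0.6}q_j(p)\,\mathrm dp$, which is $\calG_j$-measurable. The quantile coupling minimizes expected distance, so
\[
|a_j-a_{j-1}|\le5\,\E_A|a_j^A-a_{j-1}^A|.
\]
Both $\{a_j^A\le a_j\}$ and $\{a_j^A\ge a_j\}$ have probability at least $0.4$. Since $h_j$ is convex, we have $h_j(a_j^A)\ge h_j(a_j)$ throughout one of these events. Its intersection with $\{j\in A\}$ has probability at least $0.15$, so
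\[
h_j(a_j)\le7\,\E_A\big[\one_{j\in A}\,h_j(a_j^A)\big].
\]
Take norms, apply Minkowski's inequality, and use \eqref{eq:skip}.
\end{proof}

Next, we construct a drift that satisfies the analogues of \eqref{eq:two} and witnesses the cost.

\begin{lemma}
\label{lem:drift}
For any chain of length $L$, scale $1$, and cost $B'$, there is a random variable $b$ such that $\E_0b=0$, $|b|\le N^3$, and $\E[b\,\phi(U)]\ge B'-3$, and such that for all $0\le j\le L$,
\[
\|\E_jb\|\le3^j,\qquad\|\E_j[b(U-U_j)]\|\le3.
\]
\end{lemma}
\begin{proof}
Write $\|Y\|_*=(\|Y\|^2+L^{-2})^{1/2}$. By clipping, the smooth objective $\sum_j(\|a_j-a_{j-1}\|_*+\|e_j\|_*)$ has a global minimizer with $|a_j|\le1$. At this minimizer, set
\[
p_j=\frac{a_j-a_{j-1}}{\|a_j-a_{j-1}\|_*},\qquad p_L=0,\qquad g_j=\frac{e_j}{\|e_j\|_*},\qquad\beta=\sum_{j<L}3^jg_j.
\]
Then $\|p_j\|,\|g_j\|\le1$ and $\E_jg_j=0$. Stationarity in $a_j$ gives
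\begin{equation}\label{eq:stationary}
3^j\,\E_j[g_j(U-U_j)]=p_j-\E_jp_{j+1}.
\end{equation}
We have $\E_0\beta=0$ and $\|\E_l\beta\|\le\sum_{j<l}3^j\le3^l/2$. In $\E_l[\beta(U-U_l)]$, the terms with $j<l$ have total norm at most $\sum_{j<l}3^{j-l}\le1/2$, by conditional Cauchy--Schwarz. By \eqref{eq:stationary}, the terms with $j\ge l$ telescope to $p_l$. Hence $\|\E_l[\beta(U-U_l)]\|\le3/2$. Moreover,
\[
\E[\beta\phi(U)]=\sum_j\E[g_je_j]+\sum_j\E[a_j(p_j-p_{j+1})]=\sum_j\E[g_je_j]+\sum_j\E[p_j(a_j-a_{j-1})]\ge B'-2,
\]
where the last step uses $\|Y\|^2/\|Y\|_*\ge\|Y\|-1/L$.

It remains to truncate. Sub-Gaussianity gives $\E e_j^4\le C$, so $(\E\beta^4)^{1/2}\le CL^2N^2\le N^3/2$. Let $\beta'$ be $\beta$ clipped to $[-N^3/2,N^3/2]$. Then $|\beta-\beta'|\le2\beta^2/N^3$, so $\|\beta-\beta'\|\le1$. Put $b=\beta'-\E_0\beta'$. Then $\E_0(b-\beta)=0$ and $\|b-\beta\|\le1$. Passing from $\beta$ to $b$ changes each of the quantities above by at most $1$, which proves the lemma.
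\end{proof}

\subsection{The Function Class}

\paragraph{Blocks.}
Divide $[T]$ recursively into nine consecutive intervals of equal length, to depth $L$. We identify each node of the resulting tree with its interval. There are $N^2$ leaves and fewer than $N^2/8$ internal nodes. The first two children of an internal node are its \emph{guards}, and the other seven are \emph{exposed}.

For $i\in[T]$, let $A(i)$ be the set of depths $j$ at which $i$ lies in an exposed child of its depth-$j$ ancestor. Write $\calG_j^i=\calG_j^{A(i)}$, and let $b^i$ be the drift of this chain from Lemma~\ref{lem:drift}. Put
\[
U_j^i=\E[U\mid\calG_j^i],\qquad b_j^i=\E[b^i\mid\calG_j^i],\qquad\sigma_j^i=\E[b^i(U-U_j^i)\mid\calG_j^i].
\]
Let $z\in\Omega^T$, and let $v$ be a node of depth $j$. The \emph{pattern} of $z$ at $v$ lists, for each $i\in v$, the atom of $\calG_j^i$ containing $z_i$. For internal $v$, its \emph{refinement} lists the atoms of $\calG_{j+1}^i$, and so consists of the patterns of the nine children. On the guards, the refinement equals the pattern. Define the following vectors, extended by zero outside $v$:
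\[
r_v(i)=U(z_i)-U_j^i(z_i),\qquad\Delta_v(i)=U_{j+1}^i(z_i)-U_j^i(z_i).
\]
Then $r_v=0$ for a leaf. For an internal node, $\Delta_v$ vanishes on the guards and
\begin{equation}\label{eq:residual}
r_v=\Delta_v+\sum_{w\text{ child of }v}r_w.
\end{equation}

\paragraph{The reference distribution.}
Let $\alpha=\frac1{10}\sqrt{M/T}$, so that $|\alpha b^i|\le1/2$. Under the reference distribution, the pairs $(z_i,y_i)\in\Omega\times\{\pm1\}$ are independent, with probabilities $\mu(z_i)(1+\alpha y_ib^i(z_i))/2$. Since $b_0^i=0$, the string $y$ is uniform and independent of the root pattern.

Let $P_v$ be the law of the refinement at $v$ given the pattern at $v$. When we also condition on $y$, this law becomes
\[
Q_v=\ell_v\cdot P_v,\qquad\ell_v=\prod_{i\in v}\frac{1+\alpha y_ib^i_{j+1}(z_i)}{1+\alpha y_ib^i_j(z_i)}.
\]
Given $y$ and the root pattern, $z$ is generated by applying the kernels $Q_v$ from the root downward. We call $(z,y)$ \emph{typical} if it satisfies the following conditions, where $j$ is the depth of $v$.
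\begin{enumerate}
\item[(T1)] $\|r_v\|_\infty\le N$ for every node $v$.
\item[(T2)] $\ell_v\le2^M$ for every internal node $v$.
\item[(T3)] $\sum_{i\in v}\sigma_j^i(z_i)^2\le10|v|$ for every node $v$.
\item[(T4)] $\sum_iy_i\big(\phi(U(z_i))-\phi(U_0^i(z_i))\big)\ge\big(\frac B{70}-\frac12\big)\sqrt{MT}$.
\end{enumerate}

\begin{lemma}
\label{lem:ref}
Under the reference distribution, $(z,y)$ is typical with probability at least $1/2$.

Moreover, let $v$ have depth $j$, let $\|q\|_2\le1$, and let $s\ge0$. Under $P_v$, we have $\ip q{\Delta_v}\le3^{-j}s$ except with probability $e^{-cs^2}$. Given any $y$ and any pattern at $v$ that satisfies (T3) at $v$, we have $\ip q{r_v}\le3^{-j}(\sqrt M+s)$ except with probability $e^{-cs^2}$.
\end{lemma}
\begin{proof}
We show that each condition fails with probability tending to zero as $L\to\infty$, uniformly over chains. For (T1), use sub-Gaussian tails and a union bound. For (T2), the $i$th factor of $\ell_v$ has expectation
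\[
1+\alpha^2\,\E\left[\frac{(b^i_{j+1}-b^i_j)^2}{1-(\alpha b^i_j)^2}\right]\le1+2\alpha^29^{j+1}.
\]
Since $|v|=9^{-j}T$, we get $\E\ell_v\le e^{0.18M}$, and Markov's inequality applies.

The summands in (T3) are independent, are at most $N^6$, and have mean at most $9$. Since $|v|\ge N^{38}$, Chebyshev's inequality gives failure probability at most $9N^{-32}$ per node.

For a uniform position $i$, each depth lies in $A(i)$ with probability $7/9$. By Lemmas~\ref{lem:skip} and~\ref{lem:drift}, the sum in (T4) has expectation
\[
\alpha\sum_i\E[b^i\phi(U)]\ge\alpha T\Big(\frac B7-3\Big)=\Big(\frac B{70}-\frac3{10}\Big)\sqrt{MT}.
\]
Its variance is at most $T$, so (T4) fails with probability at most $25/M$.

We turn to the tail bounds. Under $P_v$, the coordinates of $\Delta_v$ are independent and $3^{-j}$-sub-Gaussian, by Jensen's inequality. Given the pattern, conditioning on $y$ keeps the $z_i$ independent and multiplies each density by at most $3$. So the centered coordinates of $r_v$ are $C_03^{-j}$-sub-Gaussian. Their means are $\alpha y_i\sigma_j^i/(1+\alpha y_ib_j^i)$. By (T3), the squares of these means sum to at most $40\alpha^2|v|\le9^{-j}M$.
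\end{proof}

\paragraph{The random code.}
Let $K=2^M$ and $S=K^2$. An \emph{index} is an element of $[S]$. A \emph{name} is a tuple of indices, passed down the tree as follows. The root has the empty name. If $v$ has name $\nu$ and index $\theta$, then its guards have name $\nu$ and its exposed children have name $(\nu,\theta)$. The code consists of the following random objects.
\begin{itemize}
\item A root pattern, drawn from the reference distribution.
\item For every internal node $v$, name $\nu$, and index $\theta$, a \emph{codeword}. This is a refinement of the pattern of $(v,\nu)$, drawn from $P_v$ with fresh randomness. It defines the patterns of the children under their names. A guard's pattern does not depend on $\theta$, so this is well defined.
\item For every triple $(v,\nu,\theta)$ and every internal child $w$ of $v$, an independent \emph{trial list} for $w$. This is a uniform sequence of $K$ distinct indices, each with an independent uniform threshold in $[0,1]$. The root also receives one trial list.
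\end{itemize}

To encode $y\in\{\pm1\}^T$, visit the internal nodes from the root downward. At a node $v$, use the name and trial list supplied by its parent. Let $\theta_v$ be the first index in the list whose codeword has $\ell_v/K$ at least the associated threshold. If there is no such index, the encoding fails. If it never fails, the leaf patterns define $z(y)\in\Omega^T$. Observe that the encoding inside $v$ depends only on the parent's name and index and on the restriction of $y$ to $v$.

Fix $y$ and the pattern at $v$. Over the randomness of the code, the $K$ codewords tried at $v$ are independent draws from $P_v$, and each is accepted with probability at most $1/K$. Let $\widehat Q_v$ be the sub-probability law of the selected refinement. A union bound over the trials, and the inequality $(1-1/K)^{K-1}\ge1/e$, give
\begin{equation}\label{eq:sandwich}
e^{-1}\,\one_{\ell_v\le K}\,Q_v\le\widehat Q_v\le Q_v.
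\end{equation}
Given the selection at $v$, the nine subtrees use disjoint parts of the code that have not yet been inspected. Thus the encoding inside any subtree is generated by the kernels $\widehat Q$. In particular, its law is dominated by the reference distribution given $y$ and the pattern at the top of the subtree.

Let $\calY$ be the set of $y$ for which the encoding succeeds and $(z(y),y)$ is typical. Each $y\in\calY$ determines the names, the indices $\theta_v$, and the vectors $r_v$ and $\Delta_v$. The next lemma gives two ways to confine an index to a short list.

\begin{lemma}[Short lists]
\label{lem:lists}
There is a universal $C_1$ such that, with probability at least $1-e^{-T}$, the code has the following properties for every internal node $v$, of any depth $j$, and every name $\nu$.
\begin{enumerate}
\item[(a)] Suppose that the guards of $v$ are internal. For any $\theta',\theta''\in[S]$, there are at most $T^2$ indices $\theta$ for which the trial lists that $(v,\nu,\theta)$ supplies to its guards contain $\theta'$ and $\theta''$, respectively.
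\item[(b)] Let $\lambda$ be any leaf, and let $h$ be any sign string on the positions before $\lambda$. Let $q$ be any vector with $\|q\|_2\le1$, supported on positions that lie in exposed children of $v$ and in or before $\lambda$. Then at most $T^2$ indices occur as $\theta_v$ for some $y\in\calY$ that extends $h$, gives $v$ the name $\nu$, and satisfies $\ip q{r_v}>C_13^{-j}\sqrt M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Among $S$ independent events of probability at most $1/S$, at least $T^2$ occur with probability at most $1/(T^2)!$. This allows a union bound over $e^{O(T\log T)}$ cases. There are at most $S^L$ names. In (a), the events are independent over $\theta$ and have probability $(K/S)^2=1/S$, so (a) follows.

For (b), round the coordinates of $q$ toward zero to multiples of $1/T$. By (T1), this changes $\ip q{r_v}$ by at most $N\le3^{-j}\sqrt M$, and it leaves at most $(2T+1)^T$ vectors. So we may fix $v,\nu,\lambda,h$ and a rounded $q\ne0$, and condition on the pattern of $(v,\nu)$.

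If $\lambda\subseteq v$, let $v_0=v,v_1,\ldots$ be the internal nodes on the path from $v$ to $\lambda$. This path passes through an exposed child of $v$, since $q\ne0$. If $\lambda$ lies after $v$, let the path consist of $v_0=v$ alone. By \eqref{eq:residual},
\begin{equation}\label{eq:path}
\ip q{r_v}=\sum_k\Big(\ip q{\Delta_{v_k}}+\sum_{\substack{w\text{ child of }v_k\\w\text{ entirely before }\lambda}}\ip q{r_w}\Big).
\end{equation}
We omit the guards of $v_0$ from this sum, since $q$ vanishes on them. There are at most ten terms at level $k$. Each is determined by the code, by $h$, and by the indices of $v_0,\ldots,v_k$.

Fix these indices. By Lemma~\ref{lem:ref} and \eqref{eq:sandwich}, for a sufficiently large universal $C$, each term exceeds
\begin{equation}\label{eq:threshold}
C\,3^{-j-k}\sqrt{(k+1)M}
\end{equation}
with probability at most $S^{-k-2}$. Here we count a term $\ip q{r_w}$ only when the encoding inside $w$ succeeds and the pattern at $w$ satisfies (T3).

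Call $\theta$ \emph{bad} if some term exceeds \eqref{eq:threshold} when $v_0$ has index $\theta$, for some $k$ and some indices of $v_1,\ldots,v_k$. Each $\theta$ is bad with probability at most $\sum_{k<L}10S^k\cdot S^{-k-2}\le1/S$.

Whether $\theta$ is bad depends only on the codeword of $(v,\nu,\theta)$, the trial lists that this triple supplies, and the parts of the code in exposed subtrees whose names extend $(\nu,\theta)$. These are independent over $\theta$, so we may assume that at most $T^2$ indices are bad. If $y\in\calY$ extends $h$, gives $v$ the name $\nu$, and has an index $\theta_v$ that is not bad, then summing \eqref{eq:threshold} in \eqref{eq:path} gives $\ip q{r_v}\le C3^{-j}\sqrt M$. This proves (b).
\end{proof}

By Lemma~\ref{lem:ref}, (T2), and \eqref{eq:sandwich}, the expectation of $|\calY|/2^T$ over the code is at least $\frac12e^{-N^2/8}$. Since $\frac12e^{-N^2/8}-e^{-T}\ge e^{-N^2}$, we can fix a code that has both properties in Lemma~\ref{lem:lists} and satisfies
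\begin{equation}\label{eq:large}
|\calY|\ge e^{-N^2}2^T.
\end{equation}

\paragraph{The class.}
An example is a pair $(i,h)$, where $i\in[T]$ and $h$ is a sign string on the positions before the leaf containing $i$. Let $\bar f(i,h)=U_0^i(z_i)$, which is determined by the fixed root pattern. For $y\in\calY$, define
\[
f_y(i,h)=\begin{cases}U(z_i(y))&\text{if $y$ extends $h$},\\\bar f(i,h)&\text{otherwise}.\end{cases}
\]
Let $\calF=\{f_y:y\in\calY\}$. All values lie in $J$, and $|f_y-\bar f|\le N$ by (T1).

\subsection{Complexity after Composition}

\begin{lemma}
\label{lem:after}
We have $\Rad_T(\phi\circ\calF)\ge\frac13\big(\frac B{70}-1\big)\sqrt{MT}$.
\end{lemma}
\begin{proof}
Draw $y$ uniformly from $\calY$. Let $x_t=(t,h_t)$, where $h_t$ is the part of $y$ before the leaf containing $t$. Put $m_t=\E[y_t\mid y_{<t}]$. By \eqref{eq:large} and Pinsker's inequality, $\sum_t\E m_t^2\le2N^2$, and hence $\sum_t\E|m_t|\le N\sqrt{2T}$.

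Let $g_y=\phi\circ f_y-\phi\circ\bar f$, so that $|g_y|\le N$. By (T4),
\[
\E\sum_t(y_t-m_t)\,g_y(x_t)\ge\Big(\frac B{70}-\frac12\Big)\sqrt{MT}-N^2\sqrt{2T}\ge\Big(\frac B{70}-1\Big)\sqrt{MT}.
\]
By \eqref{eq:type}, the left side is at most $3\Rad_T(\phi\circ\calF)$.
\end{proof}

\subsection{Complexity before Composition}
It remains to prove that $\Rad_T(\calF)\le C\sqrt{MT}$. Fix an arbitrary tree, with examples $x_t=(i_t,h_t)$ and signs $\eps_t$. We make the following definitions for each $y\in\calY$ and each realization of the signs.

A round $t$ is \emph{valid} if $y$ extends $h_t$. The \emph{frontier} at round $t$ is the rightmost leaf containing $i_{t'}$ for a valid $t'\le t$, or the first leaf if there is no such round. A node is \emph{closed} at round $t$ if it lies entirely before the frontier. The example that last advanced the frontier contains $y$ on all closed nodes.

We give each node $v$ a start time $s_v$, and each internal node a decoding time $\tau_v\ge s_v$. The root starts at round $1$. The guards of $v$ start at $s_v$, and its exposed children start at $\tau_v$. Define
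\[
G_v(t)=\sum_{\substack{s_v\le t'<t\\t'\text{ valid},\ i_{t'}\in v}}\eps_{t'}\,r_v(i_{t'}),
\]
and let $n_v(t)$ be the number of terms. Let $X_v(t)$ and $m_v(t)$ be the same sum and count, restricted to positions in exposed children of $v$. For $v$ of depth $j$, let $\tau_v$ be the first round $t\in[s_v,T]$ at which one of the following holds, or $T+1$ if there is none:
\begin{enumerate}
\item[(a)] both guards of $v$ are internal and have decoding times at most $t$;
\item[(b)] $X_v(t)>C_23^{-j}\sqrt{Mm_v(t)}$, where $C_2=3C_1+1$.
\end{enumerate}
These times are well defined by processing first the guard subtrees of $v$, then $v$, and then its exposed subtrees. The next lemma shows that a decoded index yields almost no further gain. Let $\eta=N^3\sqrt T$.

\begin{lemma}
\label{lem:decode}
With probability at least $1-T^{-2}$ over the signs, the following hold for all $y\in\calY$, all internal $v$, and all $t\in[\tau_v,T+1]$.
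\begin{enumerate}
\item[(i)] The sum of $\eps_{t'}\Delta_v(i_{t'})$ over valid rounds $t'\in[\tau_v,t)$ is at most $\eta$.
\item[(ii)] If $\tau_v\le T$ and $v$ is closed at round $\tau_v$, then $G_v(t)-G_v(\tau_v)\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{record} lists at most $N^2$ rounds. For each internal node, it also lists a time in $[T+1]$, one of the rules (a) and (b), and a rank in $[T^2]$. There are at most $e^{CN^2\log T}$ records.

Given a record, declare round $t$ valid if $h_t$ is a prefix of the string $h_{t'}$ of the last listed round $t'\le t$. If there is no such round, we use the empty string. This rule is predictable. If the record lists the rounds at which the frontier of $y$ advances, then the rule recovers exactly the valid rounds of $y$.

\smallskip\noindent\emph{Step 1: sums of signs.}
Fix a record, an internal node $v$, an interval of rounds, and $m\in[T]$. Consider the rounds in this interval that are declared valid and have positions in exposed children of $v$. Let $m'$ be their number, and let $q_i$ be the sum of their signs at position $i$. Put $\zeta=\sqrt{N^3/m}$. Each such round multiplies $\prod_i\cosh(\zeta q_i)$ by $\cosh\zeta\le e^{\zeta^2/2}$ in conditional expectation. Therefore
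\[
\E\Big[e^{-\zeta^2m'/2}\prod_i\cosh(\zeta q_i)\Big]\le1.
\]
Except with probability $e^{-N^3}$, it follows that $\sum_i\log\cosh(\zeta q_i)\le2N^3$ if $m'=m$. Split $q=q'+q''$, where $q'$ contains the coordinates with $\zeta|q_i|\le1$. Since $\log\cosh u\ge\frac14\min(u^2,|u|)$, we get
\begin{equation}\label{eq:split}
\|q'\|_2\le3\sqrt m,\qquad\|q''\|_1\le8\sqrt{N^3m}.
\end{equation}
By a union bound, this holds for all choices simultaneously, except with probability $T^{-2}/2$.

\smallskip\noindent\emph{Step 2: decoding.}
Given a record, we compute a candidate for each $\theta_v$ at its recorded time, using only earlier signs. We process the nodes in the order used to define $\tau_v$. The recorded times determine the start times, and the name of $v$ consists of indices that were decoded by time $s_v$.

Under rule (a), we form the list in Lemma~\ref{lem:lists}(a) from the indices of the guards. Under rule (b), we form $q$ and $m=m'$ from the rounds in $[s_v,\tau_v)$, and take the list in Lemma~\ref{lem:lists}(b) for the current frontier, its string, and the vector $q'/(3\sqrt m)$. In both cases we output the element with the recorded rank. If a step is undefined, decoding fails.

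We claim that on the event of Step 1, every $y\in\calY$ has a record that correctly decodes $\theta_v$ at time $\tau_v$ whenever $\tau_v\le T$. It suffices to check that $\theta_v$ belongs to the list. For rule (a), this holds by the definition of the encoding. For rule (b), (T1) and \eqref{eq:split} give
\[
\ip{q''}{r_v}\le8N\sqrt{N^3m}\le3^{-j}\sqrt{Mm}.
\]
Since $X_v(\tau_v)=\ip q{r_v}$, we get $\ip{q'}{r_v}>3C_13^{-j}\sqrt{Mm}$, as required.

\smallskip\noindent\emph{Step 3: concentration.}
The name and index of $v$ determine $\Delta_v$. If $v$ is closed, then together with the frontier's string they also determine $r_v$. Thus, for each fixed record, the decoded versions of the sums in (i) and (ii) have predictable coefficients. We set these coefficients to zero if decoding fails, and clip them to $[-2N,2N]$. By (T1), this has no effect when the record is correct.

By the Azuma--Hoeffding inequality, each such sum exceeds $\eta$ with probability at most $e^{-N^4/8}$. A union bound over records, nodes, and end times completes the proof.
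\end{proof}

We now show that the gains of different layers do not accumulate. For $v$ of depth $j$, put $W_v(t)=3^{-j}\sqrt{Mn_v(t)}$, and let $k_v$ be the number of internal nodes in its subtree.

\begin{lemma}
\label{lem:recursion}
Let $D=40C_2$. On the event of Lemma~\ref{lem:decode}, for all $y\in\calY$, all nodes $v$, and all $t\le T+1$,
\[
G_v(t)\le D\,W_v(t)+3\eta k_v.
\]
\end{lemma}
\begin{proof}
We use induction from the leaves, where $G_v=0$. Let $v$ be internal. The counts of its children sum to at most $n_v(t)$. By Cauchy--Schwarz, for any nonnegative weights $\rho_w$,
\begin{equation}\label{eq:cs}
\sum_{w\text{ child of }v}\rho_wW_w(t)\le\frac13\Big(\sum_w\rho_w^2\Big)^{1/2}W_v(t).
\end{equation}
Write $t\wedge\tau=\min(t,\tau)$. By \eqref{eq:residual}, the definition of the start times, and Lemma~\ref{lem:decode}(i),
\begin{equation}\label{eq:rec}
G_v(t)\le\sum_{w\text{ child of }v}G_w(t)+X_v(t\wedge\tau_v)+\eta.
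\end{equation}
Rule (b) does not hold before $\tau_v$, and one round changes $X_v$ by at most $N\le\eta$. Hence
\begin{equation}\label{eq:stop}
X_v(t\wedge\tau_v)\le C_2W_v(t)+\eta.
\end{equation}

Call a guard $g$ \emph{early} if it is internal, $\tau_g\le T$, and $g$ is not closed at round $\tau_g$. Otherwise call it \emph{late}. We first show that a late guard satisfies the stronger bound
\begin{equation}\label{eq:late}
G_g(t)\le\frac D2\,W_g(t)+3\eta k_g.
\end{equation}
This is clear for a leaf. For an internal late guard, put $t'=t\wedge\tau_g$. Then $G_g(t)\le G_g(t')+\eta$, either because $t'=t$ or by Lemma~\ref{lem:decode}(ii). The quantity $G_g(t')$ is $X_g(t')$ plus the gains of the two guards of $g$. The induction hypothesis, together with \eqref{eq:cs} and \eqref{eq:stop} at $g$, gives
\[
G_g(t')\le\Big(\frac{\sqrt2}3D+C_2\Big)W_g(t')+3\eta(k_g-1)+\eta.
\]
Since $\frac{\sqrt2}3+\frac1{40}<\frac12$, this proves \eqref{eq:late}. We now distinguish two cases.

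\smallskip\noindent\emph{Case 1: some guard of $v$ is late.}
Use \eqref{eq:late} for this guard and the induction hypothesis for the other eight children. By \eqref{eq:cs}, \eqref{eq:rec}, and \eqref{eq:stop},
\[
G_v(t)\le\Big(\frac{\sqrt{8.25}}3+\frac1{40}\Big)D\,W_v(t)+3\eta k_v\le D\,W_v(t)+3\eta k_v.
\]

\smallskip\noindent\emph{Case 2: both guards of $v$ are early.}
Consider any valid round $t'\ge s_v$ whose position lies in an exposed child of $v$. Both guards are closed at this round, so both have already been decoded. Rule (a) then gives $\tau_v\le t'$. Therefore $X_v(t\wedge\tau_v)=0$. The claim follows from \eqref{eq:rec}, the induction hypothesis, and \eqref{eq:cs} with all nine weights equal to $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
At the root, $G_{\mathrm{root}}(T+1)=\sum_t\eps_t(f_y-\bar f)(x_t)$. By Lemma~\ref{lem:recursion}, except with probability $T^{-2}$, this is at most $D\sqrt{MT}+3N^5\sqrt T$ for all $y\in\calY$. It is always at most $NT$. Since the tree was arbitrary and $\sqrt M=N^{10}$, we get $\Rad_T(\calF)\le(D+1)\sqrt{MT}$. Lemma~\ref{lem:after} gives the other inequality.
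\end{proof}

\section{Explicit Bounds on the Contraction Constant}
\label{sec:explicit}

In this section, we evaluate $\Lambda_L$ for concrete functions. Throughout, $L=\lceil\log_3T\rceil+1$, and $\gamma_j=\delta3^{-j}$ for a chain of scale $\delta$.

\paragraph{Functions with kinks.}
The following statement covers the ReLU, the leaky ReLU, and the absolute, hinge, and ramp losses. The iterated logarithm arises because a sub-Gaussian chain can make jumps of $\sqrt{\log L}$ times its scale with probability $1/L$.

\begin{corollary}[Functions with kinks]
\label{cor:kink}
Let $T\ge16$. If $\phi'$ has total variation at most $V$, then
\[
\kappa_T(\phi)\le\Lip(\phi)+CV\sqrt{\log T\,\log\log T}.
\]
If the one-sided derivatives of $\phi$ at an interior point of $J$ exist and differ by $d$, then
\[
\kappa_T(\phi)\ge c\,|d|\sqrt{\log T\,\log\log T}.
\]
\end{corollary}
\begin{proof}
We first show that $\Lambda_L(|\cdot|)=\Theta(\sqrt{L\log L})$, with the upper bound on $\R$ and the lower bound on $[-1,1]$. Note that $L\ge4$.

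For the upper bound, fix a chain and put $\sigma=\sqrt{8\log L}$. Let $\tau$ be the first $j<L$ with $|U_j|\ge2\sigma\gamma_j$, or $L$ if there is none. Choose $a_j=\mathrm{sign}(U_\tau)\one_{j\ge\tau}$. Then
\[
\sum_j\|a_j-a_{j-1}\|=\sum_{j<L}\sqrt{\Pr(\tau=j)}\le\sqrt L.
\]
Define $\tilde e_j=|U|/\gamma_j$ for $j<\tau$, and $\tilde e_j=(|U|-|U_j|-a_j(U-U_j))/\gamma_j$ for $j\ge\tau$. This is a change of intercept, so $\|e_j\|\le\|\tilde e_j\|$.

Let $\mathcal E$ be the event that $|U-U_j|\le\sigma\gamma_j$ for all $j$. It fails with probability at most $L^{-2}$. On $\mathcal E$, for $j\ge\tau$ we have $a_jU\ge\sigma\gamma_\tau$ and $a_jU_j\ge0$, so $\tilde e_j=0$. For $j<\tau$ on $\mathcal E$, the values $\tilde e_j$ grow geometrically and are at most $3\sigma$. Thus $\sum_j\tilde e_j^2\le11\sigma^2$ on $\mathcal E$.

We always have $|\tilde e_j|\le2|U-U_j|/\gamma_j+2\sigma$, so $\E\tilde e_j^4\le C\sigma^4$. By Cauchy--Schwarz, the complement of $\mathcal E$ contributes at most $C\sigma^2/L$ to each $\E\tilde e_j^2$. Hence $\sum_j\|e_j\|^2\le C\sigma^2$, and $\sum_j\|e_j\|\le C\sqrt{L\log L}$.

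For the lower bound, let $k$ be uniform on $\{0,\ldots,2L-1\}$, let $\xi$ be an independent uniform sign, and put $U=\xi3^{-k}$. For $j<L$, let $\calG_j$ reveal $(k,\xi)$ if $k<j$, and otherwise reveal only that $k\ge j$. Now put $\sigma=\sqrt{\log(L/2)}$ and $\delta=1/\sigma$. Given $k\ge j$,
\[
\E e^{\lambda U/\gamma_j}\le1+\frac1L\sum_{s\ge0}\big(\cosh(\lambda\sigma3^{-s})-1\big)\le1+\frac2L\sum_{m\ge1}\frac{(\lambda\sigma)^{2m}}{(2m)!}\le e^{\lambda^2/2}.
\]
The last step uses $(2m)!\ge2^m(m!)^2$ and $\sigma^{2m}/m!\le L/2$. So this is a chain of scale $\delta$. Given $k\ge j$, the law of $U$ is symmetric, so the best slope is zero, and $\Var(|U|)\ge c\,9^{-j}/L$. Since $\Pr(k\ge j)\ge1/2$, every slope sequence has $\|e_j\|\ge c\sigma/\sqrt L$. The cost is therefore at least $c\sqrt{L\log L}$.

Theorem~\ref{thm:main} now gives both claims for the absolute value. In general, if $\phi'$ has bounded variation and $u_0\in J$, then $\phi(u)$ is an affine function of absolute slope at most $\Lip(\phi)$ plus $\frac12\int(|u-s|-|u_0-s|)\,\mathrm d\phi'(s)$. Moving the supremum over the class inside this integral gives the upper bound.

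Finally, let $s$ be a point where the one-sided derivatives differ by $d$. As $h\downarrow0$, the functions $(\phi(s+hu)-\phi(s))/h$ converge uniformly on $[-1,1]$ to $au+\frac d2|u|$, for some $|a|\le\Lip(\phi)$. Each has contraction constant at most $\kappa_T(\phi)$, and hence so does the limit. By the seminorm property and \eqref{eq:trivial}, $\frac{|d|}2\kappa_T(|\cdot|)\le2\kappa_T(\phi)$.
\end{proof}

\paragraph{Differentiable functions.}
By a modulus we mean a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\to0$. The sum $\sum_j\omega(3^{-j})$ is finite exactly when $\int_0^1\omega(r)\,\frac{\mathrm dr}r$ is finite.

\begin{corollary}[The Dini threshold]
\label{cor:smooth}
Let $\omega$ be a modulus. If $\phi:J\to\R$ is bounded, Lipschitz, and differentiable, and $|\phi'(u)-\phi'(v)|\le\omega(|u-v|)$ for all $u,v\in J$, then
\[
\kappa_T(\phi)\le C\Big(\|\phi\|_\infty+\Lip(\phi)+\sum_{j<L}\omega(3^{-j})\Big).
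\]
Conversely, there is such a function on $[-1,1]$, with $\|\phi\|_\infty,\Lip(\phi)\le\omega(1)$, for which $\kappa_T(\phi)\ge c\sum_{j<L}\omega(3^{-j})$ for all $T$. There is also a $1$-Lipschitz function on $[-1,1]$ with $\kappa_T(\phi)=\Theta(L)$.
\end{corollary}
\begin{proof}
Fix a chain. While $\gamma_j>1$, take $a_j=0$. These stages have $\|e_j\|\le\|\phi\|_\infty/\gamma_j$, so they cost at most $2\|\phi\|_\infty$ in total. Once $\gamma_j\le1$, take $a_j=\phi'(U_j)$ and the intercept $\phi(U_j)$. The first change of slope costs at most $\Lip(\phi)$. Concavity gives $\omega(r)\le(1+r/\gamma_j)\,\omega(\gamma_j)$. With Taylor's theorem and the sub-Gaussian moment bounds, this yields
\[
\|e_j\|\le C\omega(\gamma_j),\qquad\|a_{j+1}-a_j\|\le2\omega(\gamma_j).
\]
Summing over $j$ proves the upper bound.

For the converse, let $Z_k=\{\sum_{l=1}^k9^{-l}\xi_l:\xi_l\in\{-1,0,1\}\}$. Fix a smooth function $\psi$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. With $w_k=\omega(9^{-k})$, define
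\[
\phi=\sum_{k\ge1}\phi_k,\qquad\phi_k(u)=w_k9^{-k}\sum_{z\in Z_{k-1}}\psi\big(9^k(u-z)\big).
\]
The derivative $\phi_k'$ vanishes within distance $9^{-k}/4$ of $Z_k$. Every $\phi_l$ with $l>k$ is supported within distance $9^{-k}/8$ of $Z_k$. So the derivatives $\phi_k'$ have disjoint supports. Also $|\phi_k'|\le Cw_k$, and
\[
|\phi_k'(u)-\phi_k'(v)|\le Cw_k\min(1,9^k|u-v|)\le C\omega(|u-v|).
\]
Hence a universal constant multiple of $\phi$ satisfies the hypotheses.

Let $U=\sum_{k=1}^L9^{-k}\xi_k$ with independent uniform digits $\xi_k\in\{-1,0,1\}$. For $j<L$, let $\calG_j$ reveal the first $\lceil j/2\rceil$ digits. Since $|U-U_j|\le3^{-j}$, this is a chain of scale $1$. Up to an additive constant, $\phi(U)=\sum_{k\le L}w_k9^{-k}\one_{\xi_k=0}$. Negating the unrevealed digits negates $U-U_j$ and preserves $\phi(U)$, so the best slope is zero. At stage $j=2(k-1)$, the digit $\xi_k$ is unrevealed, and so $\|e_j\|\ge cw_k$. By concavity of $\omega$, the cost is at least $c\sum_{j<L}\omega(3^{-j})$.

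Taking $w_k=1$ instead gives a $C$-Lipschitz function with cost at least $cL$, which matches Lemma~\ref{lem:basic}.
\end{proof}

\paragraph{Neural networks.}
Let $\calX=[-1,1]^d$, and let $\calF_0$ consist of the coordinate functions and their negatives. Let $\calF_k$ consist of all functions $\tanh(\sum_iw_if_i)$ with $f_i\in\calF_{k-1}$ and $\|w\|_1\le W$, at any width.

\begin{corollary}[Networks with a smooth activation]
\label{cor:net}
The minimax regret of online regression with $\calF_k$ under the absolute loss is at most $2(CW)^k\sqrt{2T\log(2d)}$.
\end{corollary}
\begin{proof}
The maximal inequality for $2d$ sub-Gaussian variables gives $\Rad_T(\calF_0)\le\sqrt{2T\log(2d)}$. Each $\calF_k$ is symmetric, so the inputs to layer $k$ lie in $W$ times the convex hull of $\calF_{k-1}$. Corollary~\ref{cor:smooth}, applied on $J=\R$, gives $\Rad_T(\calF_k)\le CW\,\Rad_T(\calF_{k-1})$. The claim follows from Theorem~\ref{thm:rst}.
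\end{proof}

By comparison, the contraction inequality of \citet{RST15a} loses a factor of $\log^{3/2}T$ in each layer.

\section{Conclusions}
We characterized, up to universal constants, the factor by which any given Lipschitz function can increase sequential Rademacher complexity. On a fixed sample this factor is the Lipschitz constant. On trees it is governed by the nonlinearity of the function across $\log T$ scales, and this separates smooth links from those with kinks.

Our hard classes are defined by random codes on large domains. It would be interesting to know whether a natural parametric class attains the rate $\sqrt{\log T\,\log\log T}$ for the ReLU. Another direction is to characterize functions of several classes, with the optimal dependence on the number of arguments.

\end{document}
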